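\documentclass{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xs}{x^{\star}}

\title{An Elementary Proof of Ergodicity for First-Moment Stable Affine Dynamics\\ over Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized algorithms over networks may oscillate forever, so that their output must be read from time-averages. A theorem of Ravazzi, Frasca, Tempo, and Ishii states that an affine recursion with i.i.d.\ integrable coefficients and stable expected dynamics converges in distribution, and that its time-averages converge almost surely to the equilibrium of the expected dynamics. We give a short, self-contained proof when the update matrices are nonnegative or, more generally, when the expected norms of their products are summable. The proof needs no ergodic theorem, law of large numbers, Lyapunov exponent, or stationary version of the process. Some restriction on the matrices is unavoidable: the original proof tacitly uses nonnegativity, and the statement can fail for signed matrices. We show that the two conditions on which our argument rests are also necessary, so that it covers every system for which the conclusions hold from all initial conditions.
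\end{abstract}

\section{Introduction}

Random pairwise communication lets a network run an algorithm without synchronizing its nodes~\cite{BGPS}. When the nodes are driven by conflicting inputs, however, the state may never settle. Ravazzi, Frasca, Tempo, and Ishii~\cite{RFTI} met this behavior in sensor localization, PageRank computation, and opinion dynamics. They treated the three cases by one theorem on affine recursions with independent and identically distributed (i.i.d.) coefficients: stability of the expected dynamics should give convergence in distribution, a unique invariant distribution, and almost sure convergence of the time-averages.

In this note, we derive these conclusions from first principles. The idea is to compare the centered trajectory with the one obtained by deleting the first update. Their cumulative sums differ by the total effect of a single input. This effect has zero mean, and it keeps zero mean on every event determined by the later updates. A comparison of the two running maxima then rules out any linear growth of the sums.

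The statement needs one correction. As printed in~\cite{RFTI}, it allows matrices with entries of either sign, and in that generality it is false (Example~\ref{ex:signed}). The proof given there treats the entries as nonnegative. We cover the nonnegative case, and also all signed matrices whose products have summable expected norms. In fact, our argument applies to every system for which the printed conclusions hold from all initial conditions (Proposition~\ref{prop:sharp}).

The earlier proofs that we know of go through stationary processes. In~\cite{RFTI}, an estimate on Jordan blocks shows that a Lyapunov exponent is negative, and a theorem on iterated random functions~\cite{DF} provides the invariant distribution. Birkhoff's theorem is then applied to a stationary copy of the process, and the Borel--Cantelli lemma carries the result back to the given trajectory. A related ergodicity result for opinion dynamics appeared earlier in~\cite{ACFO}. This scheme can be shortened by writing the stationary solution as a series over the infinite past~\cite{Brandt,BP}. One must still compare that solution with the given trajectory, know that it is ergodic, and invoke Birkhoff's theorem. The direct computations in~\cite{IT,FRTI} avoid this machinery, but they concern bounded trajectories and mean-square convergence.

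Two of our ingredients are classical. The first is the reversal of time, which is the usual way to obtain convergence in distribution for such recursions~\cite{Kesten,DF,Erhardsson}. The second is the comparison of a running maximum with its shift, due to Garsia~\cite{Garsia}. We use it on the event where the maximum diverges, as in the proof of Birkhoff's theorem in~\cite[Theorem~4.1.2]{KH}. A Garsia-type proof of the strong law of large numbers is given in~\cite{Fitz}, other short proofs are in~\cite{Curien,DK}, and ergodic theorems for convergent sequences of observables go back to~\cite{Maker}. Our contribution is to run Garsia's comparison directly on the nonstationary trajectory. Linearity and independence then do the work of the stationary solution, of the comparison with it, and of its ergodicity.

\subsection{Paper outline}
Section~\ref{sect:model} introduces the dynamics and discusses the stability hypothesis. Section~\ref{sect:ergodic} states the results and applies them to the three examples of~\cite{RFTI}, and Section~\ref{sect:conclusion} offers some final comments. The whole proof of the main theorem is Appendix~\ref{app:main}. Appendices~\ref{app:cor} and~\ref{app:sharp} prove two complements, on which that proof does not depend.

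\subsection{Notation and preliminaries}
We write $e_i$ for the $i$-th coordinate vector of $\R^n$, $\1$ for the all-ones vector, and $\chi_F$ for the indicator of an event $F$. For both vectors and matrices, $\|\cdot\|$ is the sum of the absolute values of the entries. This norm is submultiplicative. The Euclidean norm is $\|\cdot\|_2$. Schur stability of a matrix means that its spectrum lies in the open unit disk, in which case its powers are summable. References to~\cite{RFTI} are to the arXiv version.

\section{Affine dynamics and stability on average}\label{sect:model}

Let $P\in\R^{n\times n}$ be Schur stable and let $u\in\R^n$. The synchronous iteration $x\mapsto Px+u$ has the globally attractive equilibrium
$$\xs=(I-P)^{-1}u.$$
Its randomized counterpart is
\begin{equation}\label{eq:dyn}
x(k+1)=P(k)x(k)+u(k),\qquad k\ge0,
\end{equation}
where $x(0)$ is deterministic, or random and independent of the coefficients. The hypotheses of~\cite[Theorem~1]{RFTI} are as follows.

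\begin{assumption}[Expected dynamics]\label{ass:mean}
The pairs $\theta(k)=(P(k),u(k))$ are i.i.d.\ with finite first moments, and for some $\alpha\in(0,1]$
$$\Exp[P(k)]=(1-\alpha)I+\alpha P,\qquad \Exp[u(k)]=\alpha u.$$
\end{assumption}

We do not require $\theta(k)$ to take finitely many values, and $P(k)$ may depend on $u(k)$. The matrix $\bar P=\Exp[P(k)]$ is Schur stable, because $|1-\alpha+\alpha\lambda|<1$ whenever $|\lambda|<1$. Moreover, $\xs=\bar P\xs+\alpha u$, so that the \emph{centered inputs}
\begin{equation}\label{eq:w}
w(k)=P(k)\xs+u(k)-\xs
\end{equation}
are integrable and have zero mean. We denote the transition matrices by
$$\Phi(k,j)=P(k-1)\cdots P(j),\qquad \Phi(j,j)=I.$$

Assumption~\ref{ass:mean} alone does not prevent divergence, since the mean may be small through cancellation.

\begin{example}[Signed matrices]\label{ex:signed}
Let $P(k)=\pm3I$ with equal probabilities, and let $u(k)=\1$. Assumption~\ref{ass:mean} holds with $\alpha=1$, $P=0$, and $\xs=\1$. Starting from $x(0)=\xs$, the inequality $|x_i(k+1)|\ge3|x_i(k)|-1$ gives $|x_i(k)|\ge2^k$ on every path. Hence $x(k)$ has no limit in distribution. Its time-averages do not converge either, as that would force $x(k)/k\to0$.
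\end{example}

We say that~\eqref{eq:dyn} is \emph{first-moment stable} if
\begin{equation}\label{eq:S}
\sum_{k\ge0}\Exp\|\Phi(k,0)\|<\infty.
\end{equation}

\begin{remark}[The tacit hypothesis]
The proof of~\cite[Lemma~4]{RFTI} computes the norm of a matrix product by adding entries without absolute values, which is valid for nonnegative matrices. It obtains in this way an exponential bound on the expected norms, used again in the proof of ergodicity. Thus~\eqref{eq:S} holds whenever that argument applies.
\end{remark}

\section{Ergodicity of the randomized dynamics}\label{sect:ergodic}

We now state the theorem of~\cite{RFTI} with its stability hypothesis made explicit. No sign condition is placed on the inputs or on the initial state.

\begin{theorem}[Ergodicity]\label{thm:main}
Let Assumption~\ref{ass:mean} hold. Suppose that the matrices $P(k)$ have nonnegative entries or, more generally, that~\eqref{eq:S} holds. Then there is an integrable random vector $x_\infty$ such that, for every initial condition,
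\begin{enumerate}
\item $x(k)$ converges in distribution to $x_\infty$, whose law is the only invariant distribution of~\eqref{eq:dyn};
\item $\frac1k\sum_{\ell=0}^{k-1}x(\ell)\to\Exp[x_\infty]$ almost surely;
\item $\Exp[x_\infty]=\xs$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The only limit theorems it uses are monotone and dominated convergence, and the fact that a term vanishing in probability does not alter a limit in distribution.

The same argument handles a node that averages only over the times at which it is active. This gives the counterpart of~\cite[Corollary~1]{RFTI}, in the form in which it is applied there: the sampling decision is drawn together with the current update.

\begin{corollary}[Averages over random times]\label{cor:sub}
Under the hypotheses of Theorem~\ref{thm:main}, let $\omega(k)\in\{0,1\}$ be such that the triples $(P(k),u(k),\omega(k))$ are i.i.d.\ and $\Exp[\omega(0)]>0$. Then, almost surely,
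$$\lim_{k\to\infty}\frac{\sum_{\ell=0}^{k-1}\omega(\ell)x(\ell)}{\sum_{\ell=0}^{k-1}\omega(\ell)}=\xs.$$
\end{corollary}

The proof of Theorem~\ref{thm:main} uses~\eqref{eq:S} only through two of its consequences:
\begin{itemize}
\item[(C1)] $\Phi(k,0)\to0$ in probability, and $\frac1k\sum_{\ell=0}^{k-1}\Phi(\ell,0)\to0$ almost surely;
\item[(C2)] $R:=\sum_{k\ge1}\|\Phi(k,1)w(0)\|$ has finite expectation.
\end{itemize}
The first says that the initial state is forgotten, and the second that one centered input has an integrable total effect. The next result shows that our proof misses no valid instance of the original statement.

\begin{proposition}[Exact range of validity]\label{prop:sharp}
Under Assumption~\ref{ass:mean}, the conclusions of Theorem~\ref{thm:main} hold for every $x(0)\in\R^n$ if and only if \textup{(C1)} and \textup{(C2)} hold. If they do, and the law of $x_\infty$ is not carried by an affine hyperplane, then~\eqref{eq:S} holds.
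\end{proposition}

We next check the hypotheses on the three algorithms of~\cite{RFTI}. In each of them, an edge $(i,j)$ is drawn at every step, independently and uniformly, from the edge set $\E$ of a graph with $n\ge3$ nodes.

\subsection{Sensor localization}
Let the graph be oriented and weakly connected, with incidence matrix $B$, Laplacian $L=B^\top B$, and relative measurements $b\in\R^{\E}$. Fix $\gamma\in(0,1)$, and put $\Omega=I-\1\1^\top/n$ and $d=e_i-e_j$. Started from $x(0)=0$, the algorithm of~\cite[Section~III-A]{RFTI} is~\eqref{eq:dyn} with
$$P(k)=\Omega-\gamma dd^\top,\qquad u(k)=\gamma b_{(i,j)}d.$$
These matrices have negative entries, so we verify~\eqref{eq:S} directly. From $\Omega d=d$ and $\Exp[dd^\top]=L/|\E|$ we get
$$\Exp[P(k)^\top P(k)]=\Omega-\frac{2\gamma(1-\gamma)}{|\E|}L.$$
By connectivity, the largest eigenvalue $\beta$ of this matrix is less than one. By independence, $\Exp\|\Phi(k,0)v\|_2^2\le\beta^k\|v\|_2^2$ for all $v$, and~\eqref{eq:S} follows.

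Since $\|\bar P^k\|\le\Exp\|\Phi(k,0)\|$, the matrix $\bar P=\Omega-\gamma L/|\E|$ is Schur stable. Assumption~\ref{ass:mean} therefore holds with $\alpha=1$ and $u=\gamma B^\top b/|\E|$. Substitution shows that $\xs$ is the least-squares estimate $L^\dagger B^\top b$, where $L^\dagger$ is the pseudoinverse. By Corollary~\ref{cor:sub}, each node recovers its entry of $\xs$ by averaging over its own activation times.

\subsection{PageRank computation}
Suppose that every page $i$ has $n_i\ge1$ outgoing links. Let $A$ be the column-stochastic link matrix and $m\in(0,1)$ the teleportation parameter. The algorithm of~\cite[Section~III-B]{RFTI} has $u(k)=\frac rn\1$ and
$$P(k)=(1-r)\Big(I+\frac1{n_i}(e_j-e_i)e_i^\top\Big),$$
where $r=m/(m+(1-m)|\E|)$. As computed there, Assumption~\ref{ass:mean} holds with $\alpha=r/m$, $P=(1-m)A$, and $u=\frac mn\1$. The matrices $P(k)$ are nonnegative, so the time-averages converge almost surely to the PageRank vector.

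\subsection{Opinion dynamics}
In~\cite[Section~III-C]{RFTI}, agent $i$ replaces its opinion by a convex combination of that opinion, the opinion of $j$, and its prejudice $v_i$. Hence $P(k)$ is nonnegative. The weights are chosen there so that $\alpha=1/|\E|$, $P=\Lambda W$, and $u=(I-\Lambda)v$, where $W$ and $\Lambda$ are the influence and susceptibility matrices of the Friedkin--Johnsen model~\cite{FJ}. Whenever $\Lambda W$ is Schur stable, Theorem~\ref{thm:main} gives almost sure convergence of the time-averages to $(I-\Lambda W)^{-1}(I-\Lambda)v$.

\section{Concluding remarks}\label{sect:conclusion}

For $P(k)=0$, the second claim of Theorem~\ref{thm:main} is Kolmogorov's strong law of large numbers. Every proof of the theorem must therefore quote or reprove a result at least that strong. The stationary approach quotes Birkhoff's theorem and adds the steps needed to apply it. Here a single argument, of about the length of the short proofs of Birkhoff's theorem alone~\cite{KH,KP}, gives the almost sure limit and identifies it. It does not use the invariant distribution, and it needs no zero--one law.

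The method has two limitations. It gives no rate of convergence, and it relies on the independence between an input and the later updates. For coefficients that are only stationary, the approach of~\cite{Brandt} remains the natural one.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

For a quantity $X=f(\theta(0),\theta(1),\dots)$, we write
$$X'=f(\theta(1),\theta(2),\dots)$$
for the same quantity computed after deleting the first update. Then $X'$ has the law of $X$ and is independent of $\theta(0)$.

\subsection{Centering}\label{app:center}
If the matrices are nonnegative, independence gives
$$\Exp\|\Phi(k,0)\|=\1^\top\Exp[\Phi(k,0)]\1=\1^\top\bar P^k\1,$$
which is summable. So~\eqref{eq:S} holds in either case. It follows that $\sum_k\|\Phi(k,0)\|<\infty$ almost surely, which implies (C1). It also follows that
$$\Exp[R]\le\Exp\|w(0)\|\sum_{k\ge0}\Exp\|\Phi(k,0)\|<\infty,$$
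which is (C2). From now on we use only Assumption~\ref{ass:mean}, (C1), and (C2).

By~\eqref{eq:w}, we have $x(k+1)-\xs=P(k)(x(k)-\xs)+w(k)$. Therefore
\begin{equation}\label{eq:split}
x(k)-\xs=\Phi(k,0)(x(0)-\xs)+y(k),
\end{equation}
where
$$y(k)=\sum_{j=0}^{k-1}\Phi(k,j+1)w(j).$$
By (C1), the first term on the right of~\eqref{eq:split} affects neither the limit in distribution nor the almost sure limit of the time-averages. It remains to study $y(k)$.

\subsection{The limit distribution}
Reversing the order of $\theta(0),\dots,\theta(k-1)$ shows that $y(k)$ has the law of the sum of the first $k$ terms of
$$y_\infty=w(0)+P(0)w(1)+P(0)P(1)w(2)+\cdots.$$
Each term has zero mean, and the expected norms of the terms add up to $\Exp[R]$. Hence the series converges almost surely and in $L^1$, and $\Exp[y_\infty]=0$. Thus $x(k)$ converges in distribution to $x_\infty=\xs+y_\infty$, whose mean is $\xs$.

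The identity $y_\infty=w(0)+P(0)y_\infty'$ reads $x_\infty=P(0)x_\infty'+u(0)$, so the law of $x_\infty$ is invariant. If $x(0)$ is drawn from any invariant law, then $x(k)$ keeps that law and converges in distribution to $x_\infty$, so the two laws coincide. This proves claims 1) and 3).

\subsection{The time-averages}\label{app:avg}
Fix $\eps>0$ and $a\in\{\pm e_1,\dots,\pm e_n\}$, and let
$$S_k=\sum_{\ell=0}^{k-1}\big(a^\top y(\ell)-\eps\big),\qquad F=\Big\{\sup_k S_k=\infty\Big\}.$$
It suffices to show that $\Prob(F)=0$. Indeed, this gives $\limsup_k\frac1k\sum_{\ell=0}^{k-1}a^\top y(\ell)\le\eps$ almost surely, and claim 2) follows by taking all $2n$ vectors $a$ and $\eps=1,\frac12,\frac13,\dots$

For $\ell\ge1$ we have $y(\ell)=y'(\ell-1)+\Phi(\ell,1)w(0)$. Hence, for $k\ge1$,
\begin{equation}\label{eq:D}
D_k:=S_k-S'_{k-1}=-\eps+a^\top\sum_{\ell=1}^{k-1}\Phi(\ell,1)w(0).
\end{equation}
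By (C2), $D_k$ converges almost surely to a limit $D_\infty$, and it is dominated by the integrable variable $\eps+R$. In particular, $\chi_F=\chi_{F'}$ almost surely. Now $w(0)$ has zero mean and is independent of $\chi_{F'}\Phi(\ell,1)$, so $\Exp[D_k\chi_F]=-\eps\Prob(F)$. By dominated convergence,
\begin{equation}\label{eq:drift}
\Exp[D_\infty\chi_F]=-\eps\Prob(F).
\end{equation}

Let $M_N=\max\{S_0,\dots,S_N\}$, which is integrable, and let $\tau_N$ be the first index attaining this maximum. With the convention $D_0=0$,
\begin{equation}\label{eq:max}
M_N-M_N'\le D_{\tau_N}.
\end{equation}
This follows from $M_N'\ge S'_{\tau_N-1}$ if $\tau_N\ge1$, and from $M_N=0\le M_N'$ if $\tau_N=0$.

The variables $M_N\chi_F$ and $M_N'\chi_{F'}$ have the same law, and $\chi_{F'}=\chi_F$ almost surely. Hence~\eqref{eq:max} gives
$$0=\Exp[(M_N-M_N')\chi_F]\le\Exp[D_{\tau_N}\chi_F].$$
On $F$ we have $\tau_N\to\infty$. By dominated convergence and~\eqref{eq:drift}, the right-hand side tends to $-\eps\Prob(F)$. Therefore $\Prob(F)=0$, and the proof is complete.\hfill$\blacksquare$

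\section{Proof of Corollary~\ref{cor:sub}}\label{app:cor}

Include $\omega(k)$ in $\theta(k)$, and replace $y(\ell)$ by $\omega(\ell)y(\ell)$ in the definition of $S_k$. Then~\eqref{eq:D} becomes
$$D_k=-\eps+a^\top\sum_{\ell=1}^{k-1}\omega(\ell)\Phi(\ell,1)w(0).$$
This sequence again converges and is dominated by $\eps+R$, and $w(0)$ is independent of $\chi_{F'}\omega(\ell)\Phi(\ell,1)$ for $\ell\ge1$. The argument of Appendix~\ref{app:avg} thus shows that $\frac1k\sum_{\ell=0}^{k-1}\omega(\ell)y(\ell)\to0$ almost surely.

By~\eqref{eq:S}, $\Phi(k,0)\to0$ almost surely, so~\eqref{eq:split} allows us to replace $y(\ell)$ by $x(\ell)-\xs$ in this limit. Finally, Theorem~\ref{thm:main} for the scalar system with zero matrices and inputs $\omega(k)$ gives $\frac1k\sum_{\ell=0}^{k-1}\omega(\ell)\to\Exp[\omega(0)]>0$ almost surely. Dividing the two limits yields the claim.\hfill$\blacksquare$

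\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Appendix~\ref{app:main} proves that (C1) and (C2) are sufficient. Conversely, assume that claims 1)--3) hold for every $x(0)\in\R^n$.

For $t>0$, the trajectories started at $te_i$ and at $0$ differ by $t\Phi(k,0)e_i$. Their time-averages have the same limit, which gives the second half of (C1). Both trajectories converge in distribution to $x_\infty$, so for every $\delta>0$
$$\limsup_{k\to\infty}\Prob\big(\|\Phi(k,0)e_i\|\ge\delta\big)\le2\,\Prob\big(\|x_\infty\|\ge t\delta/2\big).$$
Letting $t\to\infty$ gives the first half.

To prove (C2), let $z$ have the law of $x_\infty-\xs$ and be independent of the sequence $\theta=(\theta(k))_{k\ge0}$. By invariance, each
$$z(k)=\Phi(k,0)z+y(k)$$
has the law of $z$. Since $\Exp[z]=0$, we have $y(k)=\Exp[z(k)\mid\theta]$. Conditional expectations of identically distributed integrable vectors are uniformly integrable, and hence so is the sequence $\Phi(k,0)z=z(k)-y(k)$. This sequence tends to zero in probability by (C1), so
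\begin{equation}\label{eq:L1}
\Exp\|\Phi(k,0)z\|\to0.
\end{equation}

Let $U$ be the smallest linear subspace that contains $z$ almost surely. For an event $H$ determined by $z$, put $m_H=\Exp[z\chi_H]\in U$. These vectors span $U$, because a vector orthogonal to all of them is almost surely orthogonal to $z$. We draw two consequences.

First, $\Phi(k,0)m_H=\Exp[\chi_H\Phi(k,0)z\mid\theta]$, so~\eqref{eq:L1} gives $\Exp\|\Phi(k,0)m_H\|\to0$. Choosing a basis of $U$ among the $m_H$, we deduce that
$$c_k:=\Exp\Big[\sup_{v\in U,\ \|v\|\le1}\|\Phi(k,0)v\|\Big]\to0.$$

Second, $z(1)\in U$ almost surely, and therefore
$$P(0)m_H+\Prob(H)\,w(0)=\Exp[\chi_Hz(1)\mid\theta]\in U$$
almost surely. Taking for $H$ the sure event shows that $w(0)\in U$. Taking then the events that give our basis shows that $P(0)U\subseteq U$, again almost surely.

By this invariance and by independence, $c_{k+\ell}\le c_kc_\ell$. The $c_k$ are finite and tend to zero, so they decay geometrically. Since $w(0)\in U$ is independent of $\Phi(k,1)$, we conclude that
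$$\Exp[R]\le\Exp\|w(0)\|\sum_{k\ge0}c_k<\infty,$$
which is (C2). If no affine hyperplane carries the law of $x_\infty$, then $U=\R^n$, and the summability of $c_k$ gives~\eqref{eq:S}.\hfill$\blacksquare$

\end{document}
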